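# OPTIMAL RATE OF CONVERGENCE FOR FINITE MIXTURE MODELS WITH REPEATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

A population is a mixture of at most $m$ components with a $d$-dimensional parameter. There are $n$ observations to spend, and each may be taken on a new unit or on a unit already sampled. For regular component families on a compact parameter set, we find the minimax rate for the mixing distribution in the $L_1$-Wasserstein distance, with constants free of $m$ and $n$. Let $m\le n^{d/(d+2)}$, $L=1+\log(n/m^{1+2/d})$ and $K=\min(m,L)$. The rate is $(mK/n)^{1/2}$ over sequential designs. For $m\ge3$ it is $\{mL\log(1+K)/n\}^{1/2}$ over designs fixed in advance. A single sequential procedure attains the first rate for every $m$. Thus, when units can be remeasured, uniform $\sqrt n$-consistency over mixtures of any bounded order requires no knowledge of that order, no separation of the components and no strong identifiability.

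*Key words and phrases.* Minimax rate, mixing distribution, mixture model, repeated measurements, sequential design, Wasserstein distance.

## 1. Introduction

Consider a population in which each unit carries a parameter $\theta$ from a compact set $\Theta\subset[0,1]^d$, and a measurement on that unit has $\mu$-density $f(x,\theta)$. The parameters follow an unknown mixing distribution $G$. Write $\mathscr G_m$ for the distributions on $\Theta$ with at most $m$ support points, and $\mathscr G_\infty$ for all distributions on $\Theta$. We use the maximum norm $|\cdot|$ on $R^d$ and the loss

$$W(G_1,G_2)=\|G_1-G_2\|,\qquad \|\nu\|=\sup\Big\{\int g\,d\nu:\ g\text{ is 1-Lipschitz}\Big\}.$$

For $d=1$ this is the $L_1$-distance between distribution functions.

Chen (1995) asked how well $G$ can be estimated from one observation on each of $n$ units. He proved a lower bound of order $n^{-1/4}$ when the number of components is unknown, and introduced strong identifiability to obtain an upper bound. Heinrich and Kahn (2018) found that this upper bound holds at each fixed $G$ but not uniformly. For smooth one-parameter families that are strongly identifiable to a high enough order, the minimax rate over $\mathscr G_m$ is $n^{-1/(4m-2)}$. See Wu and Yang (2020) for normal mixtures, and Ho and Nguyen (2016) for families where strong identifiability fails. In this experiment the cost of a given accuracy grows exponentially with $m$.

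In many populations a unit can be measured again. We keep the model, the loss and the total number of observations, and let the statistician decide where the observations are taken. Let $\theta_1,\theta_2,\ldots$ be iid from $G$. Given these, let the $X_{it}$, $i,t\ge1$, be independent with densities $f(x,\theta_i)$.

At each of at most $n$ steps, a *sequential design* chooses a unit $i$ and observes the next unused entry of row $i$. The choice may depend on earlier observations and on an independent random seed. A design is *fixed* if the number $\tau_i$ of observations on each unit is set in advance. It is *two-stage* if a fixed design is followed by a second one chosen from the results of the first. Chen's experiment is the fixed design $\tau_1=\cdots=\tau_n=1$. Put

$$R_{\rm seq}(n,m)=\inf\ \sup_{G\in\mathscr G_m}E_GW(\hat G,G),$$

where the infimum is over sequential designs and estimators. Define $R_{\rm fix}(n,m)$ in the same way with fixed designs.

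We use two conditions, which concern single components only. In them $a\ge1$ is a constant and $\mathbf e$ is the first coordinate vector.

**(A)** For every $t$ there is a $\Theta$-valued estimator $T_t$, based on $t$ observations from $f(x,\theta)$, such that $P_\theta\{|T_t-\theta|>y\}\le a\exp(-ty^2/a)$ for all $\theta\in\Theta$ and $y>0$.

**(B)** $\Theta$ contains a nondegenerate cube $\Theta_0$ on which the densities are positive on a common set. Whenever $\theta\pm h\mathbf e\in\Theta_0$, the variables $\ell_\pm=f(X,\theta\pm h\mathbf e)/f(X,\theta)-1$ satisfy $E_\theta\ell_\pm^4\le ah^4$ and $E_\theta(\ell_++\ell_-)^2\le ah^4$.

Throughout, $c$, $C$ and the constants implied by $\asymp$ depend only on $d$, $a$ and $\Theta_0$. For $m\le n^{d/(d+2)}$ let

$$L=1+\log\frac{n}{m^{1+2/d}},\qquad K=\min(m,L).$$

Under (A) and (B) we prove that, in this range of $m$,

$$R_{\rm seq}(n,m)\asymp\sqrt{\frac{mK}{n}}\quad(m\ge1),\qquad R_{\rm fix}(n,m)\asymp\sqrt{\frac{mL\log(1+K)}{n}}\quad(m\ge3).\tag{1.1}$$

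For larger $m$, including $m=\infty$, both risks have order $n^{-1/(d+2)}$.

For fixed $m$ and large $n$ the sequential rate is therefore $m/\sqrt n$, however close or light the components are, and the procedure that attains it does not use $m$. For fixed $m\ge3$, every fixed design loses a factor $\sqrt{\log n}$, while two stages remove that factor. The conditions hold for Bernoulli components, whose mixtures are not identifiable from single observations, and for normal components with unknown means and covariances. The optimal designs are very unbalanced, and Corollary 1 shows that they must be. We do not determine the fixed-design rate for $m=2$.

Mixtures with a prescribed number of observations per unit have been studied by Rabani, Schulman and Swamy (2014), Tian, Kong and Valiant (2017) and Vinayak et al. (2019). Wei and Nguyen (2022) obtained rates at a fixed finite $G$ for general components. Sequential allocation was studied by Lee and Valiant (2021) for the proportion of one of two separated classes of coins, and by Wang et al. (2022) for functionals such as quantiles. The preprint *Replication counts for estimating a distribution of means* (2027) treats record lengths as design variables when the mixing distribution need not be finite, and we claim no priority for the endpoint $m=\infty$. To our knowledge both rates in (1.1) are new.

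Our estimator uses the telescoping sum of multilevel Monte Carlo [Giles (2008); see Giles and Haji-Ali (2019) for adaptive inner sampling] and the heavy paths of Sleator and Tarjan (1983). The search for the support is in the spirit of Meyerson (2001). The lower bounds use the method of Assouad (1983) and, as in Lee and Valiant (2021), a reduction to stopping rules for a single unit.

Section 2 proves the lower bounds in a submodel whose components cluster at many scales. Section 3 constructs designs that attain them. Section 4 checks (A) and (B) for common families. The three lemmas are proved in the Appendix.

## 2. The best possible rate over all designs

The submodel has $B$ groups. Each group consists of a heavy component and $k$ pairs of light components that approach it geometrically.

For a small constant $c_0$ and $\rho=c_0B^{-1/d}$, choose points $z_1,\ldots,z_B$ at mutual distances at least $4\rho$, whose $\rho$-neighborhoods lie in $\Theta_0$. Let $h_j=\rho2^{-j}$ and $w=1/(8Bk)$. Let $I$ be a set of $k$ positive integers, and let

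$$0<\eta\le w\min_{j\in I}h_j.\tag{2.1}$$

For an array $\sigma=(\sigma_{bj})$ of zeros and ones, put

$$G_\sigma=\sum_{b=1}^B\Big[\frac1B\delta_{z_b}+\sum_{j\in I}\Big(w+\frac{\sigma_{bj}\eta}{h_j}\Big)\big(\delta_{z_b+h_j\mathbf e}+\delta_{z_b-h_j\mathbf e}-2\delta_{z_b}\big)\Big].\tag{2.2}$$

This distribution has $B(2k+1)$ support points. Each light point has mass between $w$ and $2w$, and each $z_b$ has mass at least $1/(2B)=4kw$.

We must bound what one unit reveals about all the scales together. For observations $X_1,X_2,\ldots$ on one unit, and $\theta\pm h\mathbf e\in\Theta_0$, let

$$\Lambda_t^\pm=\prod_{i\le t}\frac{f(X_i,\theta\pm h\mathbf e)}{f(X_i,\theta)},\qquad D_t=\Lambda_t^++\Lambda_t^--2,\qquad \Psi_\theta(h,\tau)=E_\theta\frac{D_\tau^2}{4k+2+D_\tau}.$$

**LEMMA 1.** *Assume* (B).

(a) *For every bounded stopping time $\tau$, $\Psi_\theta(h,\tau)\le CE_\theta[\min(1,h^2\tau)^2]$. Consequently*

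$$\sum_{j\ge1}h_j^{-2}\Psi_{z_b}(h_j,\tau)\le CE_{z_b}\tau .$$

(b) *For a nonrandom $t$,*

$$\sum_{j\ge1}h_j^{-2}\Psi_{z_b}(h_j,t)\le Ct/\log(1+k).$$

The bounds do not grow with the number of scales, so the scales must compete for the observations.

**THEOREM 1.** *Assume* (B). *For $m\le n^{d/(d+2)}$,*

$$R_{\rm seq}(n,m)\ge c\sqrt{mK/n},$$

*and if also $m\ge3$,*

$$R_{\rm fix}(n,m)\ge c\sqrt{mL\log(1+K)/n}.$$

*For $m>n^{d/(d+2)}$, both risks are at least $cn^{-1/(d+2)}$.*

**PROOF.** Fix a design, and label the units in order of first use. Let $P_\sigma$ be the law of the seed and the data under $G_\sigma$. Let $\sigma^{bj}$ be $\sigma$ with the entry $(b,j)$ switched, and put

$$\mathcal I(\sigma)=\sum_{b\le B}\sum_{j\in I}{\rm KL}(P_\sigma,P_{\sigma^{bj}}).$$

We first show that

$$\max_\sigma\mathcal I(\sigma)\le Bk/2\quad\text{implies}\quad\max_\sigma E_\sigma W(\hat G,G_\sigma)\ge Bk\eta/16.\tag{2.3}$$

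The functions $g_{bj}(\theta)=(h_j/4-|\theta-z_b-h_j\mathbf e|)_+$ have disjoint supports, and every sum $\sum\pm g_{bj}$ is 1-Lipschitz. Hence

$$W(\hat G,G_\sigma)\ge\sum_{b,j}\Big|\int g_{bj}\,d(\hat G-G_\sigma)\Big|.$$

Switching $\sigma_{bj}$ changes $\int g_{bj}\,dG_\sigma$ by $\eta/4$. The expectations of the $(b,j)$ term under $\sigma$ and $\sigma^{bj}$ therefore add up to at least $(\eta/4)\{1-{\rm TV}(P_\sigma,P_{\sigma^{bj}})\}$. By the inequalities of Pinsker and Jensen, the average of these total variation distances is at most $1/2$. Averaging over $\sigma$ gives (2.3).

Next we bound $\mathcal I(\sigma)$. Up to a factor free of $G$, the likelihood is

$$\prod_{i\le n}\int\prod_{t\le\tau_i}f(X_{it},\theta)\,dG(\theta),$$

so the log-likelihood ratio is a sum over units. Condition on the seed and on all rows other than row $i$; these are independent of row $i$. Then $\tau_i$ is a stopping time for row $i$, because the first $t$ entries of that row determine whether the design ever asks for entry $t+1$.

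The conditional mean of the $i$th term is thus the Kullback–Leibler divergence between the laws of the stopped row under $G_\sigma$ and $G_{\sigma^{bj}}$. Let $Q$ be the law of the stopped row when $\theta_i=z_b$. The two laws differ by $\pm(\eta/h_j)D_{\tau_i}\,dQ$, and each is at least $w(4k+2+D_{\tau_i})\,dQ$. Bounding the divergence by the $\chi^2$-divergence gives

$$\mathcal I(\sigma)\le\frac{\eta^2}{w}\sum_{i}\sum_b\sum_{j\in I}h_j^{-2}\,E\,\Psi_{z_b}(h_j,\tau_i),\tag{2.4}$$

where $E$ averages over the conditioning variables.

Let $3\le m\le n^{d/(d+2)}$, and take

$$q=\lceil L/4\rceil,\qquad k=\min\{q,\lfloor(m-1)/2\rfloor\},\qquad B=\lfloor m/(2k+1)\rfloor .$$

Then $G_\sigma\in\mathscr G_m$, $q\asymp L$, $k\asymp K$ and $Bk\asymp m$.

For a sequential design take $I=\{1,\ldots,k\}$. Since each $z_b$ has mass at least $1/(2B)$,

$$\sum_i\sum_bE_\sigma(\tau_i\mid\theta_i=z_b)\le2Bn.$$

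Lemma 1(a) and (2.4) give $\mathcal I(\sigma)\le C\eta^2B^2kn$. We choose $\eta=c_1(Bn)^{-1/2}$.

For a fixed design, let $I$ consist of the $k$ indices $j\le q$ for which $\sum_{i,b}h_j^{-2}\Psi_{z_b}(h_j,\tau_i)$ is smallest. Lemma 1(b) gives

$$\mathcal I(\sigma)\le C\eta^2B^2k\cdot\frac kq\cdot\frac n{\log(1+k)}.$$

We choose $\eta=c_1\{q\log(1+k)/(Bkn)\}^{1/2}$.

In both cases $\mathcal I(\sigma)\le Bk/2$ for small $c_1$, and $Bk\eta$ has the asserted order. It remains to check (2.1). In both cases $Bk\eta\le c_1q\sqrt{m/n}$, while $h_q\ge c_0m^{-1/d}2^{-q}$. It is therefore enough that $8c_1q2^q\le c_0e^{(L-1)/2}$. This holds for small $c_1$, because $q2^q\le4^{1+L/4}$.

For $m\le2$, compare $\delta_z$ with $\delta_{z+h\mathbf e}$, where $z$ is the center of $\Theta_0$ and $h=cn^{-1/2}$. The observations are then iid under every design, and the divergence is at most $n\sqrt a\,h^2$. The same two-point inequality gives $R_{\rm seq}\ge cn^{-1/2}$.

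The last assertion follows from the sequential bound at $\lfloor n^{d/(d+2)}\rfloor$, since both risks increase with $m$ and $R_{\rm fix}\ge R_{\rm seq}$. □

The same submodel extends Chen's lower bound, which corresponds to $\bar t=1$ below.

**COROLLARY 1.** *Assume* (B) *and $m\ge3$. A sequential design that takes at most $\bar t$ observations on any unit has maximum risk over $\mathscr G_m$ at least $c(n\bar t)^{-1/4}$. A fixed design that measures all its units equally often has maximum risk at least $cn^{-1/3}$.*

**PROOF.** Take $B=k=1$, $I=\{j\}$ and $\eta=wh_j$. By Lemma 1(a) and (2.4), $\mathcal I\le Ch_j^4\bar tn$. Choose $h_j$ to be a small multiple of $(n\bar t)^{-1/4}$ and apply (2.3).

If each unit is measured $\bar t$ times, there are at most $n/\bar t$ units. With $I=\{1\}$ we get $\mathcal I\le C\eta^2n/\bar t$, so the risk is also at least $c(\bar t/n)^{1/2}$. The larger of the two bounds is at least $cn^{-1/3}$. □

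## 3. Attaining the rate

We locate the components with a few heavily measured units, and estimate their weights from many lightly measured ones. Condition (A) is assumed throughout this section. Ties are broken by a fixed rule.

**DEFINITION 1.** Let $0<h\le1$ and $r\ge1$. An *$(h,r)$-reading* of a unit is the estimate $Y=T_t$ computed from $t=\lceil a(20+\log a)r/h^2\rceil$ unused observations on it. The reading is *accurate* if $|Y-\theta|\le h$.

A reading costs at most $Crh^{-2}$ observations, and by (A),

$$P_\theta\{|Y-\theta|>xh\}\le e^{-20rx}\qquad(x\ge1).\tag{3.1}$$

Fix a target accuracy $\varepsilon=2^{-J}$, $J\ge0$, and from now on let $h_j=2^{-j}$. Let $M=M(G,\varepsilon)$ be the largest number of points of the support of $G$ with mutual distances greater than $\varepsilon$. For $G\in\mathscr G_m$ we have $M\le\min(m,\varepsilon^{-d})$. For $s\ge1$ put

$$L_\varepsilon(s)=1+\log^+\frac1{s\varepsilon^d},\qquad K_\varepsilon(s)=\min\{s,L_\varepsilon(s)\}.$$

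The function $sK_\varepsilon(s)$ is nondecreasing in $s$ and in $1/\varepsilon$.

**DEFINITION 2.** A finite nonempty set $S\subset\Theta$ is *adequate* if

$$\int{\rm dist}(\theta,S)^{3/2}\,dG(\theta)\le C_1\varepsilon^{3/2}.$$

**LEMMA 2.** *The constant $C_1$ can be chosen so that the following hold.*

(a) *There is a sequential procedure that, for every $G$, returns a set $S$ which is adequate with probability at least $0.97$. It uses at most $CT\varepsilon^{-2}$ observations, where $T$ is a random variable with $|S|\le T$ and $ET^2\le CM^2$.*

(b) *For each integer $s\ge1$, a fixed design with at most $Cs\varepsilon^{-2}$ observations yields a set $S$ with $|S|\le3s$. It is adequate with probability at least $0.97$ whenever $M\le s$.*

Now suppose that a set $S$ and an integer $s\ge|S|$ are given. Abbreviate $K_\varepsilon=K_\varepsilon(s)$ and $L_\varepsilon=L_\varepsilon(s)$, and put $r_0=\lceil\log(1+K_\varepsilon)\rceil$. The estimator is built in four steps. It has a sequential, a two-stage and a fixed version.

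*Step 1: rough weights.* Take $(\varepsilon,1)$-readings of $\lceil sK_\varepsilon\rceil$ new units, and move each reading to the nearest point of $S$. Let $\omega$ be the resulting empirical distribution.

*Step 2: representatives.* For $0\le j\le J$, partition $[0,1]^d$ into nested dyadic cubes of side $h_j$. Give each cube that meets $S$ a representative as follows. At level $J$ take any point of $S$ in the cube. At a level $j<J$, among the children that meet $S$, take one of largest $\omega$-mass and use its representative.

Let $S_j$ be the set of representatives at level $j$, so that $\{u_0\}=S_0\subset\cdots\subset S_J$. For $u\in S_j$, let $\omega_j(u)$ be the $\omega$-mass of its cube at level $j$.

*Step 3: classifying a unit at level $j$.* For $r=1,2,\ldots,r_0$, take an $(h_j,r)$-reading $Y_r$. Let $U_r$ maximize $\omega_j$ among the points of $S_j$ within $3h_j$ of $Y_r$. If there is no such point, let $U_r$ be the nearest point of $S_j$. Stop and put $Z_j=U_r$ as soon as $r=r_0$ or

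$$\omega_j(U_r)\ge\omega_j(v)\exp(-r|Y_r-v|/h_j)\quad\text{for all }v\in S_j.\tag{3.2}$$

Thus more evidence is required to assign a unit to a light point near a heavy one. The fixed and two-stage versions take only the reading with $r=r_0$.

*Step 4: combining the levels.* Let

$$\varphi(x)=x^{2/3}e^{-x/3}\le1,\qquad g_j=\max_{u,u'\in S}\varphi(|u-u'|/h_j).$$

Call level $j$ *coarse* if $2^{jd}<s$, and *fine* otherwise. At coarse levels put $\gamma_j=(2^{jd}/s)^{1/2}$. At fine levels put $\gamma_j=1$ in the fixed version, and $\gamma_j=g_j$ in the other two. For $1\le j\le J$ take

$$N_j=1+\lfloor\gamma_jsh_j^2/\varepsilon^2\rfloor$$

new units, and classify each at levels $j$ and $j-1$ with separate observations. Put

$$\tilde G=\delta_{u_0}+\sum_{j=1}^J\frac1{N_j}\sum_{\text{units of sample }j}(\delta_{Z_j}-\delta_{Z_{j-1}}).$$

Let $\hat G$ be a probability distribution on $S$ that minimizes $\|\hat G-\tilde G\|$. This is a linear program.

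In the fixed version the numbers of observations depend only on $s$ and $\varepsilon$. In the two-stage version they depend also on $S$, but not on $\omega$.

**LEMMA 3.** *If $S$ is adequate, each version satisfies $W(\hat G,G)\le C\varepsilon$ with probability at least $0.98$, and the sequential version uses at most $CsK_\varepsilon\varepsilon^{-2}$ observations with probability at least $0.98$. For every $S$ with $|S|\le s$, the two-stage version uses at most $CsK_\varepsilon r_0\varepsilon^{-2}$ observations, and the fixed version at most $CsL_\varepsilon r_0\varepsilon^{-2}$.*

**PROPOSITION 1.** *There is a constant $C_2\ge1$ such that, for every $\varepsilon=2^{-J}$, the guarantee $P_G\{W(\hat G,G)<C_2\varepsilon\}\ge0.9$ can be achieved in each of the following ways:*

(a) *for all $G$, by a sequential procedure whose expected number of observations is at most $CMK_\varepsilon(M)\varepsilon^{-2}$;*

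(b) *for a given $s$ and all $G$ with $M\le s$, by a fixed design with at most $CsL_\varepsilon(s)\log\{1+K_\varepsilon(s)\}\varepsilon^{-2}$ observations;*

(c) *for a given $s$ and all $G$ with $M\le s$, by a two-stage design with at most $CsK_\varepsilon(s)\log\{1+K_\varepsilon(s)\}\varepsilon^{-2}$ observations.*

**PROOF.** For (a), obtain $S$ from Lemma 2(a) and run the sequential version with $s=|S|$. If it is about to exceed the cost bound of Lemma 3, stop it and return any distribution. The probability of failure is at most $0.07$. For all $s\ge1$,

$$sK_\varepsilon(s)\le\{1+(s/M)^2\}MK_\varepsilon(M),$$

so the cost bound follows from $ET^2\le CM^2$. For (b) and (c), use Lemma 2(b), and then Lemma 3 with $3s$ in place of $s$. □

**THEOREM 2.** *Assume* (A). *For every $n$ there is a sequential design with an estimator $\hat G_n$, neither depending on $m$, such that*

$$\sup_{G\in\mathscr G_m}E_GW(\hat G_n,G)\le C\sqrt{mK/n}\quad\text{for all }m\le n^{d/(d+2)},$$

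*and whose maximum risk over $\mathscr G_\infty$ is at most $Cn^{-1/(d+2)}$.*

*For each given $m\le n^{d/(d+2)}$, some fixed design has maximum risk over $\mathscr G_m$ at most $C\sqrt{mL\log(1+K)/n}$, and some two-stage design has maximum risk at most $C\sqrt{mK\log(1+K)/n}$. Also $R_{\rm fix}(n,\infty)\le Cn^{-1/(d+2)}$.*

**PROOF.** Let $\mathcal A_J$ be the procedure of Proposition 1(a) for $\varepsilon=2^{-J}$. Work in epochs $t=0,1,\ldots$. In epoch $t$, for each $J\le t$, run $\mathcal A_J$ independently $20(t-J+1)$ times. Say that a distribution *passes level $J$* in that epoch if its distance from more than half of these outputs is less than $C_22^{-J}$. By Hoeffding's inequality,

$$P\{G\text{ fails level }J\text{ in epoch }t\}\le e^{-6(t-J+1)}.\tag{3.3}$$

Stop after $n$ observations, and let $\hat t$ be the last completed epoch. Choose $\hat G_n$ to pass the longest possible initial run of levels in epoch $\hat t$. Passing is an open condition, so the choice can be made measurably from a countable dense set. If no epoch is completed, put $\hat t=-1$ and choose $\hat G_n$ arbitrarily. If $G$ passes levels $0,\ldots,J$ in epoch $\hat t$, then so does $\hat G_n$. The two majorities at level $J$ intersect, and hence $W(\hat G_n,G)\le2C_22^{-J}$.

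For the analysis over $\mathscr G_m$, put $\delta=\sqrt{mK/n}$. Over $\mathscr G_\infty$, put $\delta=n^{-1/(d+2)}$. Since $W\le1$ we may assume $\delta\le1$. Choose $J^*$ with $\varepsilon_*=2^{-J^*}\in[\delta,2\delta)$. In the first case put $s=m$; then $L_{\varepsilon_*}(s)\le CL$. In the second put $s=\varepsilon_*^{-d}$; then $L_{\varepsilon_*}(s)=1$.

In both cases, for $J\le J^*$ we have $M(G,2^{-J})\le s$, and the expected cost of $\mathcal A_J$ is at most $Cn4^{J-J^*}$. Summing over runs and using Markov's inequality,

$$P(\hat t<t)\le C4^{t-J^*}\qquad(0\le t\le J^*).\tag{3.4}$$

Let $0\le i\le J^*$ and $t_i=J^*-\lceil3i/4\rceil$. If $W(\hat G_n,G)>2C_22^i\varepsilon_*$, then either $\hat t<t_i$, or $G$ fails some level $J\le J^*-i$ in some epoch $t\ge t_i$ of the uninterrupted schedule. By (3.3) and (3.4), this has probability at most

$$C2^{-3i/2}+Ce^{-6i/4}\le C2^{-3i/2}.$$

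Summing over $i$, and using $W\le1$, gives $EW(\hat G_n,G)\le C\varepsilon_*$.

For fixed and two-stage designs, let $\delta$ be the corresponding asserted rate, and define $J^*$ and $s$ as before. Use Proposition 1(b) or (c) with this $s$, charge each run its deterministic cost bound, and allow no epoch after $J^*$. The cost of $\mathcal A_J$ is again at most $Cn4^{J-J^*}$, so the same analysis applies. Now $\hat t$ is nonrandom. Only epoch $\hat t$ need be carried out, and its runs can be made in parallel. The design is therefore fixed or two-stage, as required. □

Theorems 1 and 2 prove (1.1). If $m$ is known, projecting $\hat G_n$ onto $\mathscr G_m$ gives an estimator with at most $m$ components and at most doubles the error.

One can also prescribe the accuracy and let the data determine the sample size. The resulting confidence ball is valid even when the mixture is not finite.

**COROLLARY 2.** *Assume* (A). *For $0<\delta<1$ and $0<\alpha<1/2$, there is a sequential procedure with $P_G\{W(\hat G,G)\le\delta\}\ge1-\alpha$ for every $G\in\mathscr G_\infty$. For every $m$ and every $G\in\mathscr G_m$, its expected number of observations is at most $CmK_\delta(m)\delta^{-2}\log(1/\alpha)$.*

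**PROOF.** Take the smallest $J$ with $2C_22^{-J}\le\delta$. Run $\mathcal A_J$ independently $\lceil4\log(1/\alpha)\rceil$ times, and return a distribution that passes level $J$, if there is one. By Hoeffding's inequality, $G$ itself passes with probability at least $1-\alpha$. □

## 4. Conditions on the component family

Conditions (A) and (B) follow from familiar assumptions of regular parametric theory.

**THEOREM 3.** (a) *Suppose that $\theta\mapsto f(\cdot,\theta)$ is a continuously differentiable map from a neighborhood of $\Theta$ into $L_1(\mu)$. Suppose also that it is one-to-one on $\Theta$, and that its $d$ partial derivatives are linearly independent at each point of $\Theta$. Then* (A) *holds.*

(b) *Suppose that on a cube $\Theta_0\subset\Theta$ the densities are positive on a common set and have continuous derivatives $f'$ and $f''$ in the first coordinate of $\theta$. Suppose also that*

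$$E_\theta\left|\frac{f'(X,\theta')}{f(X,\theta)}\right|^4\quad\text{and}\quad E_\theta\left|\frac{f''(X,\theta')}{f(X,\theta)}\right|^2$$

*are bounded over $\theta,\theta'\in\Theta_0$. Then* (B) *holds.*

**PROOF.** For $\theta\in\Theta$ and a unit vector $v$, the function $g={\rm sign}\,\partial_vf(\cdot,\theta)$ satisfies $\partial_vE_\theta g>0$. The inequality persists, with the same $g$, near $(\theta,v)$. By compactness, finitely many such functions form a vector $\mathbf g$ for which $\Phi(\theta)=E_\theta\mathbf g$ has $|\partial_v\Phi(\theta)|$ bounded away from zero. Thus, for some $\lambda>0$,

$$|\Phi(\theta)-\Phi(\theta')|\ge\lambda|\theta-\theta'|\tag{4.1}$$

whenever $\theta,\theta'\in\Theta$ are closer than some fixed distance.

The remaining pairs form a compact set, and each is separated by the function ${\rm sign}\{f(\cdot,\theta)-f(\cdot,\theta')\}$. Adding finitely many of these functions to $\mathbf g$ gives (4.1) for all pairs, with a smaller $\lambda$.

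Let $T_t$ minimize $|\Phi(\cdot)-\bar{\mathbf g}_t|$ over $\Theta$, where $\bar{\mathbf g}_t$ is the sample mean. Then $|T_t-\theta|\le2|\bar{\mathbf g}_t-\Phi(\theta)|/\lambda$, and Hoeffding's inequality gives (A).

For (b), apply Minkowski's inequality to

$$\ell_\pm=\int_0^{\pm h}\frac{f'(X,\theta+y\mathbf e)}{f(X,\theta)}\,dy,\qquad \ell_++\ell_-=\int_{-h}^h(h-|y|)\frac{f''(X,\theta+y\mathbf e)}{f(X,\theta)}\,dy.\qquad\square$$

Consider a minimal exponential family, with parameter restricted to a compact set that has nonempty interior and lies in the interior of the natural parameter space. The derivatives in (a) are linearly independent by minimality. Each integrand in (b) is a polynomial in the sufficient statistic times a member of the family with parameter $4\theta'-3\theta$ or $2\theta'-\theta$. The integrals are therefore bounded on a small cube.

Hence, after rescaling the parameter, (1.1) holds for Bernoulli, Poisson, gamma, beta and multivariate normal components. It also holds for Cauchy components, and Student components with given degrees of freedom, when location and scale range over a compact rectangle. For these the ratios in (b) are bounded functions.

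## APPENDIX

**PROOF OF LEMMA 1.** Under $\theta$, the processes $\Lambda^\pm_t-1$ and $D_t$ are martingales with mean zero. Since $D_t\ge-2$,

$$\frac{D_t^2}{4k+2+D_t}\le\min\Big\{\frac{D_t^2}{4k},\ D_t+4\Big\}.\tag{A.1}$$

In particular $\Psi_\theta\le4$.

(a) Let $\varsigma$ be the smaller of $\lceil h^{-2}\rceil$ and the first time at which $\max(\Lambda_t^+,\Lambda_t^-)>2$. Put $\tau'=\min(\tau,\varsigma)$ and $V=\max_\pm\max_{t\le\tau'}|\Lambda_t^\pm-1|$.

By Burkholder (1973, Theorem 21.1), a martingale $H_t$ with $H_0=0$ and differences $d_t$ satisfies

$$E\max_t H_t^4\le CE\Big\{\sum_tE(d_t^2\mid\mathcal F_{t-1})\Big\}^2+C\sum_tEd_t^4 .$$

For $t\le\tau'$, the differences of $\Lambda^\pm$ are $\Lambda^\pm_{t-1}\ell_\pm(X_t)$ with $\Lambda_{t-1}^\pm\le2$. Thus (B) and $\tau'\le\tau'^2$ give

$$EV^4\le Ch^4E\tau'^2.\tag{A.2}$$

Next,

$$D_t-D_{t-1}=(\ell_++\ell_-)+(\Lambda_{t-1}^+-1)\ell_++(\Lambda_{t-1}^--1)\ell_-.$$

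Summing conditional variances, and then using the Cauchy–Schwarz inequality and (A.2),

$$ED_{\tau'}^2\le Ch^4E\tau'+Ch^2E(\tau'V^2)\le Ch^4E\tau'^2.$$

Let $F=\{\varsigma\le\tau\}$, an event determined at time $\tau'$. By (A.1) and optional stopping,

$$\Psi_\theta(h,\tau)\le ED_{\tau'}^2+E\{(D_{\tau'}+4)1_F\}.$$

We have $D_{\tau'}+4\le4+2V$. On $F$, either $V>1$ or $h^2\tau'\ge1$, so $4+2V\le6(V^4+h^4\tau'^2)$ there. Hence $\Psi_\theta(h,\tau)\le Ch^4E\tau'^2$. Since $h^2\tau'\le2\min(1,h^2\tau)$, the first claim follows.

For $\tau\ge1$, the numbers $x_j=h_j^2\tau$ form a geometric sequence with ratio $1/4$. Therefore

$$\sum_jh_j^{-2}\min(1,x_j)^2=\tau\sum_j\min(x_j^{-1},x_j)\le C\tau,$$

which gives the second claim.

(b) Let $t\ge1$ and $x=h^2t$. Expand the products defining $\Lambda_t^\pm$. Terms belonging to different subsets of the observations are orthogonal, so

$$ED_t^2\le tah^4+4\sum_{i\ge2}\binom ti(\sqrt a\,h^2)^i\le Cx^2e^{\sqrt a\,x}.$$

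With $x_j=h_j^2t$, it follows from (A.1) that

$$\sum_jh_j^{-2}\Psi_{z_b}(h_j,t)\le t\sum_j\min\{4/x_j,\ Cx_je^{\sqrt a\,x_j}/k\}.$$

Split the last sum at $x_j=\log(1+k)/(2\sqrt a)$. The larger $x_j$ contribute at most $C/\log(1+k)$. The smaller ones contribute at most $Ck^{-1/2}\log(1+k)\le C/\log(1+k)$. □

**PROOF OF LEMMA 2.** A *sweep* takes, for each $j=0,\ldots,J$, an $(h_j,J-j+1)$-reading of each of $3^{J-j}$ new units. It costs at most

$$C\varepsilon^{-2}\sum_{i\ge0}(i+1)(3/4)^i\le C\varepsilon^{-2}$$

observations. By (3.1), the expected number of inaccurate readings in a sweep is at most $2e^{-20}$.

In both parts, $S$ starts as one arbitrary point and grows. A reading $Y$ of level $j$ is *flagged* if ${\rm dist}(Y,S)>3h_j$ for the current $S$. With $p_j=G\{{\rm dist}(\theta,S)>6h_j\}$,

$$\int{\rm dist}(\theta,S)^{3/2}dG\le(6\varepsilon)^{3/2}+\sum_{j=0}^J(12h_j)^{3/2}p_j.\tag{A.3}$$

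Since $2^{3/2}<3$, we can take $C_1$ so large that an inadequate set has $p_j>20\cdot3^{j-J}$ for some $j$.

(a) Make sweeps one after another. If a sweep contains a flagged reading, take an extra $(\varepsilon,1)$-reading of one flagged unit, add it to $S$, and call the sweep *productive*. Stop at the first $T\ge1$ for which at most half of the $T$ sweeps have been productive. Then $|S|\le\lfloor1+T/2\rfloor\le T$, and the cost is at most $CT\varepsilon^{-2}$.

Call a sweep *faulty* if one of its readings, including the extra one, is inaccurate. Call it faulty also if $S$ is inadequate at its start and yet, for every $j$, all its units of level $j$ have parameters within $6h_j$ of $S$. Given the past, a sweep is faulty with probability at most $\beta=4e^{-20}$. Hence

$$P\{\text{at least }t/4\text{ of the first }t\text{ sweeps are made and faulty}\}\le2^t\beta^{t/4}\le50^{-t}.\tag{A.4}$$

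If the final $S$ is inadequate, so were all the earlier sets. Every unproductive sweep was then faulty, and these are at least half of all the sweeps. By (A.4) this has probability at most $1/49$.

In a productive sweep that is not faulty, the chosen unit has its parameter more than $2\varepsilon$ from $S$ before the sweep, and within $\varepsilon$ of $S$ after it. These parameters are therefore more than $\varepsilon$ apart, and there are at most $M$ such sweeps. If $T>t\ge4M$, more than $t/4$ of the first $t$ sweeps must be faulty. Thus $P(T>t)\le50^{-t}$ for $t\ge4M$, and $ET^2\le CM^2$.

(b) Make $s$ sweeps. Go through all their readings in the order $j=J,J-1,\ldots,0$, and add to $S$ each reading that is flagged when it is reached.

Suppose that two accurate readings are added, the later one at level $j$. They are more than $3h_j$ apart, and each has error at most $h_j$. Their parameters are thus more than $\varepsilon$ apart. So at most $M\le s$ accurate readings are added. With probability at least $0.99$ there are at most $s$ inaccurate readings, and then $|S|\le3s$.

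Partition the support of $G$ into at most $M$ sets $A_i$ of diameter at most $2\varepsilon$. If a unit from $A_i$ is read accurately at level $j$, all of $A_i$ ends up within $6h_j$ of $S$. Hence

$$Ep_j\le\sum_iG(A_i)\exp\{-G(A_i)\,s\,3^{J-j}/2\}\le3^{j-J}.$$

By (A.3) and Markov's inequality, $S$ is adequate with probability at least $0.99$ if $C_1$ is large. Finally, if $|S|>3s$, replace $S$ by a single point. □

**PROOF OF LEMMA 3.** We establish three geometric estimates, then analyze one classification, and finally sum over the levels.

*Geometry.* Since $S_j$ has at most one point in each cube of side $h_j$, for every point $y$ and every $\lambda>0$,

$$\sum_{u\in S_j}e^{-\lambda|u-y|/h_j}\le C_\lambda.\tag{A.5}$$

For $u\in S_J$, let $j(u)$ be the first level with $u\in S_{j(u)}$. Call its cube at that level its *first cube*, and let $\bar\omega(u)$ be the mass of this cube. Thus $\omega_j(u)\le\bar\omega(u)$ for $j\ge j(u)$.

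Distinct points have distinct first cubes. A first cube other than $[0,1]^d$ has a sibling that is at least as heavy, so it carries at most half the mass of its parent. Consequently the points with $\bar\omega(u)\in(2^{-i-1},2^{-i}]$ have disjoint first cubes, and there are at most $\min(s,2^{i+1})$ of them. Summing over $i\ge0$,

$$\sum_{u\in S_J}\bar\omega(u)^{1/2}\le C\sqrt s.\tag{A.6}$$

Next, for every nonnegative function $\psi$ on $S_J$,

$$\sum_{j\le J}\ \sum_{u,u'\in S_j}\varphi(|u-u'|/h_j)\min\{\psi(u),\psi(u')\}\le C\sum_{u\in S_J}\psi(u).\tag{A.7}$$

Indeed, by symmetry it is enough to sum over $j(u')\le j(u)\le j$. For fixed $u$ and $u'$, put $x=|u-u'|/h_{j(u)}$. The sum of $\varphi$ over $j$ is at most $\sum_{i\ge0}\varphi(2^ix)\le Ce^{-x/6}$. The sum of this over $u'\in S_{j(u)}$ is bounded by (A.5), which proves (A.7).

Finally,

$$\sum_{j\ \rm fine}g_j\le CK_\varepsilon.\tag{A.8}$$

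There are at most $2L_\varepsilon$ fine levels and $g_j\le1$, so it remains to bound the sum by $Cs$. Following Gonzalez (1985), list $S$ as $y_1,y_2,\ldots$, where each point is as far as possible from its predecessors. Let $\rho_2\ge\rho_3\ge\cdots$ be the successive distances.

Given $\Delta=|u-u'|>0$, take the smallest $i$ such that all of $S$ is within $\Delta/4$ of $\{y_1,\ldots,y_i\}$. The points of this list nearest to $u$ and to $u'$ are distinct and at most $3\Delta/2$ apart. Hence $\Delta/4<\rho_i\le3\Delta/2$. All nonzero distances in $S$ therefore lie in fewer than $s$ intervals $[2\rho_i/3,4\rho_i]$. The supremum of $\varphi(\Delta/h_j)$ over one such interval has a bounded sum in $j$. This proves (A.8).

The sum of $\gamma_j$ over the coarse levels is bounded. In the fixed and two-stage versions, sample $j$ costs at most $Cr_0(h_j^{-2}+\gamma_js\varepsilon^{-2})$, and Step 1 costs at most $CsK_\varepsilon\varepsilon^{-2}$. The two deterministic cost bounds follow.

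*Rough weights.* From now on $S$ is adequate. For the analysis, give each unit an extra $(\varepsilon,1)$-reading $Y$ that is never actually taken. Let $\zeta$ be the point of $S$ nearest to $Y$, and let $\nu$ be the law of $\zeta$. Since $|\zeta-\theta|\le2|Y-\theta|+{\rm dist}(\theta,S)$,

$$E|\zeta-\theta|^{3/2}\le C\varepsilon^{3/2}.\tag{A.9}$$

Now $\omega$ is the empirical distribution of $N=\lceil sK_\varepsilon\rceil$ draws from $\nu$. Call $u\in S$ *deficient* if $\nu(u)>2\omega(u)$. By Chebyshev's inequality this has probability at most $4/\{N\nu(u)\}$. The expected $\nu$-mass of the deficient points is thus at most $4/K_\varepsilon$. With probability at least $0.99$,

$$\nu\{u:u\text{ is deficient}\}\le400/K_\varepsilon.\tag{A.10}$$

We condition on an $\omega$ satisfying (A.10). Let $v_j\in S_j$ be the representative of the level-$j$ cube that contains $\zeta$. Then

$$P\{v_j=v,\ \zeta\text{ not deficient}\}\le2\omega_j(v).\tag{A.11}$$

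*One classification.* Regard all $r_0$ readings at level $j$ as defined, whether or not they are taken. Put

$$\kappa_r=|Y_r-\theta|/h_j,\qquad \xi_j=\max_{r\le r_0}r\kappa_r1\{\kappa_r>1\}.$$

By (3.1), $P(\xi_j>x\mid\theta,\zeta)\le\sum_re^{-20\max(r,x)}\le Ce^{-15x}$. Hence

$$E(e^{11\xi_j}\mid\theta,\zeta)\le C.\tag{A.12}$$

We have $|U_r-Y_r|\le\max(3h_j,|Y_r-v_j|)$, $|v_j-\zeta|\le h_j$ and $\kappa_r\le1+\xi_j$. Therefore

$$|Z_j-\theta|\le(2\xi_j+5)h_j+|\theta-\zeta|.\tag{A.13}$$

Suppose that $|\theta-\zeta|\le h_j$, so that $|\theta-v_j|\le2h_j$. If $\kappa_r\le1$, then $v_j$ is within $3h_j$ of $Y_r$, and so $\omega_j(U_r)\ge\omega_j(v_j)$. If $\kappa_r>1$ and (3.2) holds, then

$$\omega_j(U_r)\ge\omega_j(v_j)e^{-r(\kappa_r+2)}\ge\omega_j(v_j)e^{-3\xi_j}.$$

Also, $\xi_j\le r_0$ implies $\kappa_{r_0}\le1$. Thus, in every version,

$$\omega_j(v_j)\le e^{3\xi_j}\omega_j(Z_j)\quad\text{if }|\theta-\zeta|\le h_j\text{ and }\xi_j\le r_0.\tag{A.14}$$

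*The cost of the sequential version.* Suppose that $|\theta-\zeta|\le h_j$ and $\kappa_r\le1$, and that (3.2) fails at some point $v'$. Then $\omega_j(v')>\omega_j(U_r)$, so $y=|Y_r-v'|/h_j$ exceeds $3$. It follows that $|v_j-v'|/h_j\le2y$, and hence $ry\ge r+|v_j-v'|/(4h_j)$. Since $\omega_j(v_j)\le\omega_j(U_r)$,

$$\omega_j(v_j)\le e^{-r}\omega_j^*(v_j),\qquad\text{where}\quad\omega_j^*(v)=\sum_{v'\in S_j}\omega_j(v')e^{-|v-v'|/(4h_j)}.$$

By (A.11) and (A.5), the probability that this inequality holds and $\zeta$ is not deficient is at most $2e^{-r}\sum_v\omega_j^*(v)\le Ce^{-r}$. Together with (3.1), (A.9) and (A.10), this gives

$$P\{\text{reading }r+1\text{ is taken}\}\le C(e^{-r}+1/K_\varepsilon+\varepsilon/h_j).$$

Since $r_0^2\le CK_\varepsilon$, one classification has expected cost at most $Ch_j^{-2}(1+K_\varepsilon\varepsilon/h_j)$. By (A.8) and $\gamma_j\le1$, the expected cost of Step 4 is at most

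$$C\sum_{j\le J}(h_j^{-2}+\gamma_js\varepsilon^{-2})(1+K_\varepsilon\varepsilon/h_j)\le CsK_\varepsilon\varepsilon^{-2}.$$

Markov's inequality gives the stated cost bound.

*The error.* By telescoping, $E\tilde G$ is the law of $Z_J$, a probability distribution on $S$. By (A.9), (A.12) and (A.13), $W(E\tilde G,G)\le E|Z_J-\theta|\le C\varepsilon$. Also $\|\hat G-E\tilde G\|\le2\|\tilde G-E\tilde G\|$. By Markov's inequality it is enough to show that

$$E\|\tilde G-E\tilde G\|\le C\varepsilon.\tag{A.15}$$

For a unit of sample $j$, let $\xi=\max(\xi_j,\xi_{j-1})$. Divide these units into three classes:

1. those with $|\theta-\zeta|>h_j$;
2. the remaining ones for which $\zeta$ is deficient or $\xi>r_0$;
3. all others.

Split the $j$th average in $\tilde G$ accordingly, and center each part at its mean.

By (A.9), (A.12) and (A.13), the centered part from class 1 has expected norm at most

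$$2E\big[|Z_j-Z_{j-1}|\,1\{|\theta-\zeta|>h_j\}\big]\le CE\big[|\theta-\zeta|\,1\{|\theta-\zeta|>h_j\}\big]\le C\varepsilon(\varepsilon/h_j)^{1/2}.$$

These bounds sum to at most $C\varepsilon$.

For $i=2,3$, $u\in S_j$ and $u'\in S_{j-1}$, let $F_i$ be the event that the unit is in class $i$ and $(Z_j,Z_{j-1})=(u,u')$. Put

$$x=|u-u'|/h_j,\qquad \pi_{ij}(u,u')=E(e^{6\xi}1_{F_i}).$$

On $F_i$, (A.13) gives $x\le6\xi+17$. Hence $P(F_i)\le Ce^{-x}\pi_{ij}(u,u')$. The sample frequency of $F_i$ has mean absolute error at most $\{P(F_i)/N_j\}^{1/2}$, and $\|\delta_u-\delta_{u'}\|=xh_j$. The centered part from class $i$ therefore has expected norm at most

$$\frac{C\varepsilon}{\sqrt s}\sum_{u\ne u'}\frac{xe^{-x/2}}{\sqrt{\gamma_j}}\,\pi_{ij}(u,u')^{1/2}.\tag{A.16}$$

By (A.10), (A.12) and $e^{-r_0}\le1/K_\varepsilon$,

$$\sum_{u,u'}\pi_{2j}(u,u')\le C/K_\varepsilon,\qquad\sum_{u,u'}\pi_{3j}(u,u')\le C.\tag{A.17}$$

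We also need a pointwise bound for class 3. On $F_3\cap\{v_j=v\}$, (A.13) and (A.14) give $|u-v|/h_j\le2\xi+8$ and $\omega_j(v)\le e^{3\xi}\omega_j(u)$. By (A.11), points $v$ with $\omega_j(v)=0$ contribute nothing. Thus (A.11), (A.12) and (A.5) yield

$$\pi_{3j}(u,u')\le C\sum_{v:\,\omega_j(v)>0}\omega_j(v)\,\frac{\omega_j(u)}{\omega_j(v)}\,e^{-|u-v|/h_j}\le C\omega_j(u).$$

The same argument applies at level $j-1$, because $h_j\le h_{j-1}$. Hence

$$\pi_{3j}(u,u')\le C\min\{\bar\omega(u),\bar\omega(u')\}.\tag{A.18}$$

At a coarse level, (A.5) gives $\sum_{u,u'}x^2e^{-x}\le C2^{jd}=Cs\gamma_j^2$. By the Cauchy–Schwarz inequality and (A.17), the quantity (A.16) is then at most $C\varepsilon\sqrt{\gamma_j}$. The sum over the coarse levels is at most $C\varepsilon$.

At a fine level, every version has $\gamma_j\ge g_j\ge\varphi(x)$. Since $xe^{-x/2}=\varphi(x)^{3/2}$, the fraction inside the sum (A.16) is at most $\varphi(x)$. For class 3, (A.18), (A.7) with $\psi=\bar\omega^{1/2}$, and (A.6) give

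$$\sum_{j\ \rm fine}\sum_{u,u'}\varphi(x)\,\pi_{3j}^{1/2}\le C\sqrt s.$$

For class 2, the Cauchy–Schwarz inequality, (A.7) with $\psi=1$, (A.8) and (A.17) give

$$\sum_{j\ \rm fine}\sum_{u,u'}\varphi(x)\,\pi_{2j}^{1/2}\le\Big\{\sum_j\sum_{u,u'}\varphi(x)\Big\}^{1/2}\Big\{\sum_{j\ \rm fine}g_j\sum_{u,u'}\pi_{2j}\Big\}^{1/2}\le C\sqrt s.$$

So the fine levels also contribute at most $C\varepsilon$. This proves (A.15). □
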